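# A Universal Optimal Deletion Rule for the Initial Transient Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deletion rule for a steady-state simulation should leave a process that is nearly stationary in total variation, and the amount it deletes should stay bounded in probability as the run grows. Glynn showed that one rule achieves this for irreducible positive recurrent Markov chains on a countable state space. We construct one rule that achieves it for every stochastic process for which any rule can. No Markov, mixing or smoothness assumption is needed. Asymptotically, the rule deletes no more than the best rule designed with full knowledge of the process, simultaneously for every nondecreasing concave cost. It uses pilot runs, whose number may grow arbitrarily slowly but cannot stay bounded. For positive Harris recurrent Markov processes, a single run suffices from almost every initial state, and "almost" cannot be removed. When only the output of a single run is observed, no rule works for all finite-state models, but one rule works for almost all of them.

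## 1 Introduction

A steady-state simulation estimates a long-run performance measure by a time average

$$\frac1t\int_0^t f(X(s))\,ds .$$

The process $X$ usually has to be started away from equilibrium, so this average is biased. The usual remedy is to discard an initial segment of the run, and the difficulty is to decide from the data how long that segment should be.

Throughout, $X$ takes values in a Polish space $S$. Time is either discrete, in which case integrals over time are sums, or continuous, in which case paths are right-continuous. The path space $\Omega$ carries the $\sigma$-field generated by the coordinates. We write $X_s=(X(s+u):u\ge0)$ for the post-$s$ process and $\|\eta\|=\sup_A|\eta(A)|$ for the total variation norm. Let $\nu$ be the law of a stationary process, representing the steady state of $X$.

Glynn [9] proposed the following requirements for the deletion time $T(t)$ of a run of length $t$:

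$$
\begin{array}{ll}
\text{a} & T(t)\le t;\\
\text{b} & T(t)\text{ is generated from }(X(s):s\le t)\text{ and randomness independent of }X;\\
\text{c} & \|\mathrm P(X_{T(t)}\in\cdot)-\nu\|\to0\text{ as }t\to\infty;\\
\text{d} & \text{the family }(T(t):t\ge0)\text{ is tight.}
\end{array}\tag{1}
$$

He verified them, for irreducible positive recurrent Markov chains on a countable state space, for a rule of Glynn and Iglehart [10]. That rule samples the state at a uniform time in $[0,t]$ and deletes everything before the first visit to that state. Awad and Glynn [3] study its bias.

The rule depends on states being revisited exactly: for independent uniform variables on $[0,1]$ it violates d. The proof has a similar limitation. It estimates the stationary distribution in total variation, which no estimator can do for all distributions on an interval (Devroye and Györfi [7]). The rule may also delete far more than is necessary. We therefore ask for which processes (1) can be met without knowing the model, and how little deletion is then required.

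Section 2 identifies the processes for which (1) can be met when the law of $X$ is known, together with the shortest time $T^*$ after which $X$ is exactly stationary. Section 3 shows that $T^*$ can be learned from data even though $\nu$ cannot be learned in total variation. Section 4 contains the main result, Theorem 1: one rule, given a few pilot runs, satisfies $\mathrm P(T(t)=T^*)\to1$ whenever (1) can be met at all, and its cost converges to the minimum. Section 5 dispenses with pilot runs for Markov processes on a general state space. Section 6 shows that the restrictions in these two results are needed. Section 7 treats a single run of which only the output is observed.

## 2 The Shortest Warm-Up Period

In this section the law of $X$ is regarded as known. A *random time* is any finite random element $R$ of the time set. It may depend on the whole future of $X$ and on unobserved variables. Put

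$$e(R)=\|\mathrm P(X_R\in\cdot)-\nu\|.$$

For an integer $n\ge1$, let $\xi_n$ be uniform on the times in $[0,n)$ and independent of everything else, and set $d_n=e(\xi_n)$.

Given $(X,R)$, the laws of $\xi_n$ and $R+\xi_n$ are at distance $(R\wedge n)/n$. Since $\nu$ is stationary, $e(R+\xi_n)\le e(R)$. This gives the shift-coupling inequality (see Aldous and Thorisson [1])

$$d_n\le \mathrm E(R\wedge n)/n+e(R).\tag{2}$$

Hence, if any family of random times satisfies (1)c and d, then

$$d_n\to0.\tag{3}$$

Condition (3) determines $\nu$, and it is inherited by every measurable function of the path. It holds for positive Harris recurrent Markov processes from every initial state, and for regenerative processes with finite mean cycle length; see Glynn and Sigman [11]. It allows periodicity and does not require $\nu$ to be ergodic.

To construct $T^*$ we use the filling scheme. Let $\mathcal W$ be a measurable space, $\theta:\mathcal W\to\mathcal W$ a measurable map, and $\mu,\nu$ probability measures on $\mathcal W$. Write $\theta\eta$ for the image of a measure $\eta$. Starting from $\alpha_0=\mu$ and $\beta_0=\nu$, define

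$$\gamma_k=(\alpha_k-\beta_k)^+,\qquad \beta_{k+1}=(\beta_k-\alpha_k)^+,\qquad \alpha_{k+1}=\theta\gamma_k.\tag{4}$$

Here $\alpha_k$ is the mass still moving at step $k$, and $\beta_k$ is the part of the target not yet filled.

Let $c_k=d\gamma_k/d\alpha_k$, with values in $[0,1]$, and let $s_k(w)=\prod_{j<k}c_j(\theta^jw)$. Take $W$ with law $\mu$ and independent uniforms $U_0,U_1,\dots$, and set

$$\tau^*=\inf\{k\ge0:U_k>c_k(\theta^kW)\}.$$

By induction,

$$\mathrm P(\tau^*\ge k,\ \theta^kW\in\cdot)=\theta^k(s_k\mu)=\alpha_k,\qquad \mathrm P(\tau^*>k,\ \theta^kW\in\cdot)=\gamma_k .$$

The difference of these measures is $\beta_k-\beta_{k+1}$. Summing over $k$ gives

$$\mathrm P(\tau^*<\infty,\ \theta^{\tau^*}W\in\cdot)\le\nu.\tag{5}$$

The measure $G_k=\sum_{j<k}\gamma_j$ has mass $\mathrm E(\tau^*\wedge k)$. Summing $\gamma_j-\beta_{j+1}=\alpha_j-\beta_j$ over $j\le k$ gives $G_{k+1}-\beta_{k+1}=\mu-\nu+\theta G_k$. For $j\le k$, the measure $\gamma_j$ is singular to $\beta_{j+1}\ge\beta_{k+1}$. Therefore

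$$G_{k+1}=(\mu-\nu+\theta G_k)^+.\tag{6}$$

Now let $J$ be any nonnegative integer variable defined jointly with $W$. Let $\eta$ be the law of $\theta^JW$, and put $H_k=\sum_{j<k}\mathrm P(J>j,\theta^jW\in\cdot)$. Then

$$\mu+\theta H_k=H_{k+1}+\mathrm P(J\le k,\theta^JW\in\cdot)\le H_{k+1}+\eta .$$

With (6), induction gives $G_k\le H_k+\sum_{j<k}\theta^j(\eta-\nu)^+$. Taking masses,

$$\mathrm E(\tau^*\wedge k)\le \mathrm E(J\wedge k)+k\|\eta-\nu\|.\tag{7}$$

We apply this with $\mathcal W=\Omega$, with $\theta$ the shift by one time unit, and with $W=X_V$. Here $V$ is an independent copy of $\xi_1$, so $V=0$ in discrete time. Put

$$T^*=V+\tau^*,\qquad\text{so that }\lfloor T^*\rfloor=\tau^* .$$

Take $J$ independent and uniform on $\{0,\dots,n-1\}$ in (7), divide by $k$, and let $k\to\infty$. This gives $\mathrm P(\tau^*=\infty)\le d_n$. Under (3), $\tau^*$ is therefore finite and (5) is an equality. Comparing $J$ with $\tau^*+J$, as in (2), then gives $nd_n\le\mathrm E(\tau^*\wedge n)$.

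Finally, let $R$ be any random time. Take a copy $V'$ of $V$ independent of $(X,R)$, and put $J=\lceil R-V'\rceil$. The variable $V'+J-R$ has the law of $V$ and is independent of $(X,R)$. Thus $e(V'+J)\le e(R)$ and $\mathrm E(J\mid X,R)=R$. Applying (7) to the pair $(X_{V'},J)$, and then Jensen's inequality, completes the proof of the following statement.

**Proposition 1** *If (3) holds, then $T^*$ is finite and $X_{T^*}$ has law $\nu$. For every random time $R$ and integer $k\ge1$,*

$$kd_k\le\mathrm E(\tau^*\wedge k)\le\mathrm E(R\wedge k)+k\,e(R).\tag{8}$$

This proposition is essentially classical; we gave the proof because (6) and the error term in (8) are needed below. The filling scheme is due to Chacon and Ornstein [4], and Rost [19] used it to construct stopping times. For its optimality properties see Lovász and Winkler [14] and Cox and Peskir [6]. Pitman and Tang [17] consider it for path-valued processes. Mörters and Redl [16] prove optimality for all concave costs in a related two-sided problem. In these works the law of the process is known.

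## 3 Estimating the Filling Scheme

The functions $c_k$ are densities on an infinite-dimensional space, and the measures in (4) may have mutually singular parts. We now show that a finite version of (4), run on estimated measures, nevertheless recovers $\tau^*$.

Suppose that the $\sigma$-field of $\mathcal W$ is generated by finite partitions $\mathcal P_1,\mathcal P_2,\dots$ such that

$$\mathcal P_{\ell+1}\text{ refines both }\mathcal P_\ell\text{ and }\theta^{-1}\mathcal P_\ell,\qquad |\mathcal P_\ell|\le4^{\ell^2}.\tag{9}$$

Write $C_\ell(w)$ for the cell of $\mathcal P_\ell$ containing $w$.

On $\Omega$, such partitions can be fixed once and for all. Choose generating events $B_1,B_2,\dots$, with $B_i$ determined by the path on $[0,i]$. Let $\mathcal P_\ell$ be generated by the events $\theta^{-j}B_i$ with $j\ge0$ and $i+j\le\ell$. It has at most $2^{\ell^2}$ cells, each determined by the path on $[0,\ell]$.

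Let $\hat\mu,\hat\nu$ be probability measures on $\mathcal W$. For $C\in\mathcal P_\ell$, start from $\hat\alpha_0^\ell(C)=\hat\mu(C)$ and $\hat\beta_0^\ell(C)=\hat\nu(C)$, and define cell by cell

$$\hat\gamma_k^\ell=(\hat\alpha_k^\ell-\hat\beta_k^\ell)^+,\qquad \hat\beta_{k+1}^\ell=(\hat\beta_k^\ell-\hat\alpha_k^\ell)^+,\qquad \hat\alpha_{k+1}^\ell(C)=\hat\gamma_k^{\ell+1}(\theta^{-1}C).$$

Values on unions of cells are obtained by addition. Let $\hat c_k^\ell(w)$ be the ratio $\hat\gamma_k^\ell/\hat\alpha_k^\ell$ on $C_\ell(w)$, with $0/0=0$.

Given an integer $m\ge1$, called the *resolution*, let $\kappa=\lfloor\sqrt m\rfloor$. Draw an independent $N$ uniformly from $\{m+1,\dots,2m\}$, and set

$$\hat\tau=\min\{k<\kappa:U_k>\hat c_k^{N-k}(\theta^kW)\},\tag{10}$$

with $\hat\tau=\kappa$ if there is no such $k$. Computing $\hat\tau$ requires only the cell $C_{2m}(W)$ and the values of $\hat\mu,\hat\nu$ on $\mathcal P_{2m}$.

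For $n\ge k$, the function $\hat s_k^n(w)=\prod_{j<k}\hat c_j^{n-j}(\theta^jw)$ is constant on the cells of $\mathcal P_n$. By induction,

$$\hat\alpha_k^\ell(C)=\int_{\theta^{-k}C}\hat s_k^{\ell+k}\,d\hat\mu,\qquad C\in\mathcal P_\ell.\tag{11}$$

From now on $\hat\mu,\hat\nu$ are random and independent of $(W,N,U_0,U_1,\dots)$. They and $m$ depend on an integer index $i$, which we suppress, and $m\to\infty$ as $i\to\infty$. We use the following accuracy condition: for every $\epsilon>0$ there is a measure $\rho$ of mass at most $\epsilon$, not depending on $i$, such that for all large $i$,

$$\mathrm E|\hat\mu(C)-\mu(C)|+\mathrm E|\hat\nu(C)-\nu(C)|\le\rho(C)+e^{-m^3/3},\qquad C\in\mathcal P_{2m}.\tag{12}$$

We first show that (12) makes $\hat\tau$ agree with $\tau^*$. The finite measure $\lambda=\nu+\sum_{k\ge0}2^{-k}\theta^k\mu$ dominates every $\alpha_k$ and $\beta_k$. For a finite measure $\eta$, let $\eta'$ be the density of its absolutely continuous part with respect to $\lambda$. For $\lambda$-a.e. $w$,

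$$\frac{\eta(C_\ell(w))}{\lambda(C_\ell(w))}\to\eta'(w),\qquad\text{and}\qquad\lambda(C_\ell(w))\ge8^{-\ell^2}\text{ for all large }\ell.\tag{13}$$

The first assertion is the martingale differentiation theorem. The second follows from the Borel–Cantelli lemma, because the cells violating it have total $\lambda$-measure at most $2^{-\ell^2}$.

Let $I_k=\{\ell:m/2\le\ell\le2m-k\}$. We prove by induction on $k$ that, as $i\to\infty$,

$$\max_{\ell\in I_k}\mathrm E\big|\hat s_k^{\ell+k}(w)-s_k(w)\big|\to0\quad\mu\text{-a.e.},\tag{$S_k$}$$

$$\max_{\ell\in I_k}\mathrm E\Big|\frac{\hat\alpha_k^\ell(C_\ell(w))}{\lambda(C_\ell(w))}-\alpha_k'(w)\Big|\to0\quad\lambda\text{-a.e.},\tag{$A_k$}$$

together with the statement $(B_k)$ obtained from $(A_k)$ by replacing $\alpha$ with $\beta$.

Assume $(S_k)$. Let $g_{i_0}(w)$ be the supremum of its left side over $i\ge i_0$. Then $g_{i_0}\le1$ and $g_{i_0}\downarrow0$ $\mu$-a.e., so we can choose $i_0$ with $\int g_{i_0}\,d\mu\le\epsilon$. For $\ell\in I_k$ and $C\in\mathcal P_\ell$, identity (11) gives

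$$|\hat\alpha_k^\ell(C)-\alpha_k(C)|\le\sum_{D\in\mathcal P_{2m},\,D\subseteq\theta^{-k}C}|\hat\mu(D)-\mu(D)|+\int_{\theta^{-k}C}|\hat s_k^{\ell+k}-s_k|\,d\mu .$$

Put $\eta=\theta^k(\rho+g_{i_0}\mu)$, a measure of mass at most $2\epsilon$. By (12), for all large $i$,

$$\mathrm E|\hat\alpha_k^\ell(C)-\alpha_k(C)|\le\eta(C)+4^{4m^2}e^{-m^3/3}.$$

Take $C=C_\ell(w)$, divide by $\lambda(C)$, and use (13). Since $32^{4m^2}e^{-m^3/3}\to0$, the upper limit of the left side of $(A_k)$ is at most $\eta'(w)$ for $\lambda$-a.e. $w$. Its $\lambda$-integral is thus at most $2\epsilon$. As $\epsilon$ is arbitrary, $(A_k)$ follows.

The same argument, applied to $\hat\nu$ with $\eta=\rho$, proves $(B_0)$. Statement $(S_0)$ is trivial.

Now assume $(S_k)$ and $(B_k)$, and hence $(A_k)$. Taking positive parts is a Lipschitz operation, so $(B_{k+1})$ follows. Where $\alpha_k'>0$ we have $c_k=(1-\beta_k'/\alpha_k')^+$ a.e. Hence at $\alpha_k$-a.e. point, $\hat c_k^\ell\to c_k$ in probability, and so in mean, uniformly over $\ell\in I_k$. Since $\alpha_k=\theta^k(s_k\mu)$, this says that

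$$s_k(w)\max_{\ell\in I_k}\mathrm E\big|\hat c_k^\ell(\theta^kw)-c_k(\theta^kw)\big|\to0\quad\mu\text{-a.e.}\tag{14}$$

If $\ell\in I_{k+1}$, then $\ell+1\in I_k$ and $\hat s_{k+1}^{\ell+k+1}(w)=\hat s_k^{\ell+k+1}(w)\,\hat c_k^{\ell+1}(\theta^kw)$. So $(S_k)$ and (14) give $(S_{k+1})$, and the induction is complete.

The times $\hat\tau$ and $\tau^*$ use the same uniforms. Considering the first step at which their decisions differ, we find that for fixed $k$ and large $i$,

$$\mathrm P(\hat\tau\ne\tau^*,\ \tau^*<k\mid W=w)\le\sum_{j<k}s_j(w)\,\mathrm E\big|\hat c_j^{N-j}(\theta^jw)-c_j(\theta^jw)\big| .$$

By (14), the right side tends to zero for $\mu$-a.e. $w$. If $\tau^*$ is finite, we may then let $k\to\infty$.

To control moments we also need a bound on the size of $\hat\tau$. Put

$$\delta=\sum_{C\in\mathcal P_{3m}}\big(|\hat\mu(C)-\mu(C)|+|\hat\nu(C)-\nu(C)|\big),\qquad \hat G_k^\ell=\sum_{j<k}\hat\gamma_j^\ell .$$

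The derivation of (6) gives, for $C\in\mathcal P_\ell$,

$$\hat G_{k+1}^\ell(C)=\big(\hat\mu(C)-\hat\nu(C)+\hat G_k^{\ell+1}(\theta^{-1}C)\big)^+ .$$

By (6) itself, $G_{k+1}(C)\ge(\mu(C)-\nu(C)+G_k(\theta^{-1}C))^+$. The excess

$$\Delta_k^\ell=\sum_{C\in\mathcal P_\ell}\big(\hat G_k^\ell(C)-G_k(C)\big)^+$$

therefore satisfies $\Delta_{k+1}^\ell\le\delta+\Delta_k^{\ell+1}$ for $\ell\le3m$. Consequently,

$$\hat G_k^\ell(\mathcal W)\le\mathrm E(\tau^*\wedge k)+k\delta\qquad(\ell\le2m,\ k\le\kappa).$$

For $j<\kappa$, the conditional probability of $\{\hat\tau>j\}$ given $(\hat\mu,\hat\nu,N)$ is

$$\int\hat s_{j+1}^N\,d\mu\le\hat\gamma_j^{N-j}(\mathcal W)+\delta .$$

Sum over $j<k$ and average over the $m$ values of $N$. The index $N-j$ takes at most $m+\kappa$ values, so the result is at most $(1+\kappa/m)(\mathrm E(\tau^*\wedge k)+k\delta)+k\delta$. We have proved both parts of the next statement.

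**Proposition 2** *Assume (9), and let $(\hat\mu,\hat\nu)$ be independent of $(W,N,U_0,U_1,\dots)$.*

*(i) If (12) holds and $\tau^*$ is a.s. finite, then $\mathrm P(\hat\tau\ne\tau^*\mid W=w)\to0$ for $\mu$-a.e. $w$.*

*(ii) For $k\le\kappa$, $\ \mathrm E(\hat\tau\wedge k)\le(1+\kappa/m)\,\mathrm E(\tau^*\wedge k)+3k\,\mathrm E\delta$.*

Refining partitions are also used by Khaleghi and Lugosi [13] to estimate mixing coefficients. For the estimation of mixing times of discrete chains, see Hsu et al. [12] and Wolfer and Alquier [23]. Such estimates suggest a deletion time for a fixed tolerance. That time generally diverges as the tolerance tends to zero, so it does not give (1)c and d together.

## 4 A Universal Rule Based on Pilot Runs

We now estimate $\mu$ and $\nu$ from independent replications, which is also the kind of data used in Welch's graphical procedure [22]. Fix integers $r=r(t)\le t/2$ tending to infinity, as slowly as we please. Set $T(t)=0$ if $r<3$, and otherwise proceed as follows.

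*Algorithm A.*

1. Simulate $r$ pilot copies $X^1,\dots,X^r$ of $X$ to time $2r$, independently of each other and of $X$.
2. Draw independent copies $V^j$ of $V$ and $\xi^j$ of $\xi_r$. Let $\hat\mu$ be the empirical distribution of the paths $X^j_{V^j}$, and $\hat\nu$ that of the paths $X^j_{\xi^j}$.
3. Compute $\hat\tau$ from (10), with $W=X_V$ and $m=\lfloor(\log r)^{1/3}\rfloor$. Set $T(t)=V+\hat\tau$.

The simulated segments determine $\hat\mu$ and $\hat\nu$ on $\mathcal P_{2m}$, which is all that step 3 needs. Properties (1)a and b are clear.

Assume (3), and let $\nu_r$ be the law of $X_{\xi_r}$. The variance bound for a binomial proportion gives, for every event $C$,

$$\mathrm E|\hat\mu(C)-\mu(C)|+\mathrm E|\hat\nu(C)-\nu(C)|\le|\nu_r-\nu|(C)+r^{-1/2},\tag{15}$$

where the variation measure $|\nu_r-\nu|$ has mass $2d_r$.

Any sequence of horizons tending to infinity has a subsequence $(t_i)$ with $\sum_id_{r(t_i)}<\infty$. Since $r^{-1/2}\le e^{-m^3/2}$, condition (12) holds along this subsequence with

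$$\rho=\sum_{i\ge i_0}|\nu_{r(t_i)}-\nu|$$

and $i_0$ large. Proposition 2(i) and bounded convergence give $\mathrm P(T(t_i)\ne T^*)\to0$. The original sequence was arbitrary, so

$$\mathrm P(T(t)\ne T^*)\to0.\tag{16}$$

As $X_{T^*}$ has law $\nu$, this proves (1)c. It also proves tightness for large $t$, and (1)a covers bounded ranges of $t$.

It remains to study the cost of deletion. By (15), $\mathrm E\delta\le2d_r+4^{9m^2}r^{-1/2}$. Proposition 2(ii) and the first inequality in (8) then give, uniformly in $k\le\kappa$,

$$\mathrm E(\hat\tau\wedge k)\le\Big(1+\frac\kappa m\Big)\mathrm E(\tau^*\wedge k)+\frac{6k}r\,\mathrm E(\tau^*\wedge r)+o(1).\tag{17}$$

For $k\le r$ we have $(k/r)(\tau^*\wedge r)\le\tau^*\wedge k$. Since also $\hat\tau\le\kappa$, it follows that for large $t$,

$$\mathrm E(\hat\tau\wedge k)\le8\,\mathrm E(\tau^*\wedge k)+1\qquad(1\le k\le\infty).\tag{18}$$

For finite $k$, (16) gives $\mathrm E(\hat\tau\wedge k)\to\mathrm E(\tau^*\wedge k)$. The same holds for $k=\infty$. Indeed, the lower bound is Fatou's lemma, and when $\mathrm E\tau^*<\infty$ the upper bound is (17) with $k=\kappa$.

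Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing and concave. Its linear interpolation between the integers lies below $\phi$ and has the form

$$\phi(0)+\sum_{1\le k\le\infty}b_k\,(s\wedge k),\qquad b_k\ge0,\quad\sum_kb_k<\infty .$$

If $\mathrm E\phi(\tau^*)<\infty$, then (18) and dominated convergence in $k$ give $\mathrm E\phi(\hat\tau)\to\mathrm E\phi(\tau^*)$. If $\mathrm E\phi(\tau^*)=\infty$, Fatou's lemma gives the same conclusion.

Finally, let $(R(t))$ be any family of random times satisfying (1)c. By (8), $\mathrm E(\tau^*\wedge k)\le\liminf_t\mathrm E(R(t)\wedge k)$ for finite $k$, and hence also for $k=\infty$. Summing with weights $b_k$ gives $\mathrm E\phi(\tau^*)\le\liminf_t\mathrm E\phi(R(t))$. This establishes our main result.

**Theorem 1** *Let $X$ be any process with values in a Polish space, in discrete time or with right-continuous paths. Suppose that for some stationary law $\nu$, some family of random times satisfies (1)c and d. Equivalently, suppose that (3) holds. Then Algorithm A, which does not depend on the law of $X$, has the following properties.*

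*(i) It satisfies (1)a–d.*

*(ii) $\mathrm P(T(t)=T^*)\to1$, where $X_{T^*}$ has exactly the law $\nu$.*

*(iii) For every nondecreasing concave $\phi:[0,\infty)\to[0,\infty)$ and every family of random times $(R(t))$ satisfying (1)c,*

$$\lim_{t\to\infty}\mathrm E\,\phi(\lfloor T(t)\rfloor)=\mathrm E\,\phi(\lfloor T^*\rfloor)\le\liminf_{t\to\infty}\mathrm E\,\phi(R(t)).$$

The integer parts have no effect in discrete time. In continuous time they concede less than one time unit, and the unit can be chosen freely. The choice $\phi(s)=s$ shows that the mean deletion is asymptotically minimal. The process $X$ may be just the output of a simulation, while the competitor $R(t)$ may know the model and see its full state. The pilot runs cost $2r^2$ time units, which can be made negligible compared with $t$.

The saving over the Glynn–Iglehart rule can be exponential. Consider the chain on $\{0,1\}^d$ that resamples one randomly chosen coordinate per step. The Glynn–Iglehart time converges in law to the hitting time of an independent uniform state. Its mean is at least $(2^d-1)/2$, because distinct states are first visited at distinct times. The chain is exactly stationary once every coordinate has been resampled, so $\mathrm ET^*\le d(1+\log d)$.

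The theorem also controls bias. Suppose $\mathrm ET^*<\infty$. By (8), this holds for every function of an irreducible finite chain, since one may take $R$ to be the hitting time of an independent stationary state. Parts (ii) and (iii) then give $\mathrm E|T(t)-T^*|\to0$. For all $n$ and all $|f|\le1$,

$$\Big|\mathrm E\,\frac1n\int_{T(t)}^{T(t)+n}f(X(s))\,ds-\int f(\omega(0))\,\nu(d\omega)\Big|\le\frac{2\,\mathrm E|T(t)-T^*|}n .$$

Thus the bias term of order $1/n$ disappears for all bounded performance measures at once.

These guarantees are asymptotic. The resolution $m$ grows very slowly, and we make no claim that Algorithm A is efficient as it stands. Nor does it certify that a given horizon is long enough; see Asmussen, Glynn and Thorisson [2] and Smola [20] for obstacles to certification. That task calls for analytical bounds. (The return-time bound stated as Theorem 1 of [9], which we do not use, needs an extra hypothesis. For the two-state chain that switches with probability $0.9$, return times have tails of order $0.1^k$, while the distance to stationarity is of order $0.8^k$.)

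## 5 A Single-Run Rule for Markov Processes

When the state of a Markov process is observed, its later visits near $X(0)$ can replace the pilot runs. Let $X$ be a time-homogeneous Markov process with laws $\mathrm P_x$ and stationary distribution $\pi$. Let $d_n(x)$ be the value of $d_n$ under $\mathrm P_x$, with target $\mathrm P_\pi$. We assume only that

$$d_n(x)\to0\quad\text{for }\pi\text{-a.e. }x.\tag{19}$$

By section 2, this is necessary for (1) to hold from almost every state. It implies that $\bar d_n=\int d_n\,d\pi\to0$.

We treat all initial states at once by attaching the initial state to the path as a label. Take $\mathcal W=S\times\Omega$, and let $\theta$ shift the path while keeping the label. Let $\mu$ be the law of $(X(0),X_V)$ under $\mathrm P_\pi$, and let the target be $\nu=\pi\otimes\mathrm P_\pi$. Choose increasing partitions of $S$, the $\ell$th having at most $2^\ell$ cells, that generate its Borel sets. Their products with the partitions of $\Omega$ satisfy (9).

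Let $n=\lfloor t/7\rfloor$. Set $T(t)=0$ if $n<3$, and otherwise proceed as follows.

*Algorithm B.*

1. Simulate $X$ to time $t$. Draw independent copies $\xi,\xi',\xi''$ of $\xi_n$, and put $Z=X_{\xi+\xi'}$ and $Z'=Z_{2n+\xi''}$.
2. Let $\hat\mu$ and $\hat\nu$ be the conditional laws, given $(Z,Z')$, of $(Z(\zeta),Z_{\zeta+V'})$ and $(Z(\zeta),Z'_{\zeta'})$, respectively. Here $\zeta,\zeta'$ are further independent copies of $\xi_n$, and $V'$ is an independent copy of $V$.
3. Compute $\hat\tau$ from (10), with $W=(X(0),X_V)$ and $m=\lfloor(\log n)^{1/3}\rfloor$. Set $T(t)=V+\hat\tau$.

On $\mathcal P_{2m}$, the estimates are occupation fractions determined by $Z$ and $Z'$ on $[0,2n]$. Hence (1)a and b hold.

We first identify $\tau^*$. The $\sigma$-fields are countably generated, so densities between kernels can be chosen jointly measurable. Since $\theta$ preserves labels, (4) therefore acts separately on each label. For $\pi$-a.e. $x$, it is the scheme of section 2 for the law $\mathrm P_x$.

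In that scheme every measure has the form $\mathrm P_\eta=\int\eta(dy)\mathrm P_y$. Indeed, this form is preserved by shifts, and $(\mathrm P_{\eta_1}-\mathrm P_{\eta_2})^+=\mathrm P_{(\eta_1-\eta_2)^+}$. So $c_k$ depends only on the label and the current state, and $T^*$ is a randomized stopping time. It is finite by (19) and Proposition 1.

Next we need an estimate for time averages that assumes no mixing rate. For an integer $L\ge1$, define a measure on $\Omega$ by

$$\rho_L=\int\pi(dx)\,\big|\mathrm P_x(X_{\xi_L}\in\cdot)-\mathrm P_\pi\big| .$$

Its mass is $2\bar d_L$. Let $g:\Omega\to[0,1]$ be determined by the path on $[0,h]$, and put

$$\bar g_s=\frac1L\int_0^Lg(X_{s+u})\,du,\qquad D_s=\bar g_s-\mathrm E_{X(s)}\bar g_0 .$$

The averages of $g(X_s)$ and of $\bar g_s$ over $[0,n)$ differ by at most $L/n$. By the Markov property, $\mathrm E_\pi D_sD_u=0$ when $|s-u|\ge L+h$. Also $|D_s|\le1$, and

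$$\mathrm E_\pi\big|\mathrm E_{X(s)}\bar g_0-\mathrm E_\pi g(X)\big|\le\int g\,d\rho_L .$$

Together, these facts give

$$\mathrm E_\pi\Big|\frac1n\int_0^ng(X_s)\,ds-\mathrm E_\pi g(X)\Big|\le\int g\,d\rho_L+\frac Ln+\sqrt{\frac{2(L+h)}n}.\tag{20}$$

Suppose for the moment that $Z$ and $Z'$ have law $\mathrm P_\pi$ and are independent of each other and of $X$. Let $A\times C$ be a cell of $\mathcal P_{2m}$. Then $\hat\mu(A\times C)$ is the time average along $Z$ of

$$g(\omega)=I(\omega(0)\in A)\,\mathrm P(\omega_V\in C).$$

The estimate $\hat\nu(A\times C)$ is a product of two independent time averages $\hat a$ and $\hat b$, with means $\pi(A)$ and $\mathrm P_\pi(C)$. Hence

$$\mathrm E|\hat\nu(A\times C)-\nu(A\times C)|\le\pi(A)\,\mathrm E|\hat b-\mathrm P_\pi(C)|+\mathrm P_\pi(C)\,\mathrm E|\hat a-\pi(A)| .$$

Apply (20) to these three averages, with $h=2m+1$ and $L$ fixed. Since $n\ge e^{m^3}$, the remainder terms add up to at most $e^{-m^3/3}$ for large $n$. Thus (12) holds with

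$$\rho=\rho_L^{\,1}+\pi\otimes\rho_L+\rho_L^{\,0}\otimes\mathrm P_\pi ,$$

where $\rho_L^{\,1}$ is the image of $\rho_L$ under the random map $\omega\mapsto(\omega(0),\omega_V)$, and $\rho_L^{\,0}$ is its image under $\omega\mapsto\omega(0)$. The mass of $\rho$ is $6\bar d_L$, which can be made arbitrarily small. Proposition 2(i) and Fubini's theorem now give $\mathrm P_x(\hat\tau\ne\tau^*)\to0$ for $\pi$-a.e. $x$.

It remains to remove the independence assumption. Because $T^*$ is a stopping time and $\hat\tau\le\kappa$, the event $\{\hat\tau\ne\tau^*\}$ is determined by $(V,N,U_0,U_1,\dots)$ and the three segments

$$X|_{[0,2m+1]},\qquad Z|_{[0,2n]},\qquad Z'|_{[0,2n]} .$$

Given $\xi$ and the path up to time $\xi$, the law of $Z$ is within $d_n(X(\xi))$ of $\mathrm P_\pi$. Moreover,

$$\mathrm E_xd_n(X(\xi))\le d_n(x)+\bar d_n,\qquad \mathrm P(\xi<2m+1)\le\frac{2m+1}n .$$

If $Z$ has law $\mathrm P_\pi$, then the law of $Z'$ given $Z|_{[0,2n]}$ is within $d_n(Z(2n))$ of $\mathrm P_\pi$, and this distance has mean $\bar d_n$. So under $\mathrm P_x$, the joint law of the three segments is within

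$$\frac{2m+1}n+d_n(x)+2\bar d_n$$

of their law in the independent case. This tends to zero for $\pi$-a.e. $x$, and we obtain the following theorem.

**Theorem 2** *Let $X$ be a Markov process on a Polish space satisfying (19), for example a positive Harris recurrent process. For $\pi$-a.e. initial state $x$, Algorithm B satisfies*

$$\mathrm P_x(T(t)=T^*)\to1,$$

*where $T^*$ is the optimal time of Proposition 1 for $\mathrm P_x$. In particular, (1)a–d hold with target $\mathrm P_\pi$, and the conclusion of Theorem 1(iii) holds for bounded $\phi$.*

For an irreducible countable chain, $\pi$ charges every state. Theorem 2 therefore covers every initial state in the setting of [9], and adds optimality. Exact sampling methods for unknown chains are given by Asmussen, Glynn and Thorisson [2], Lovász and Winkler [15], and Propp and Wilson [18]. They require prior information, such as a known finite state space.

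Exceptional initial states can often be handled by waiting. Suppose the strong Markov property holds at a finite stopping time $\sigma$, and that the law of $X(\sigma)$ is absolutely continuous with respect to $\pi$. An example is the first accepted move of a Metropolis sampler whose target and proposals have densities. When $\sigma\le t/2$, apply Algorithm B to $X_\sigma$ with horizon $t/2$ and add $\sigma$ to the result; otherwise return $0$. This rule satisfies (1)a–d.

## 6 Limits on Data-Driven Rules

We show that Theorem 1 needs $r(t)\to\infty$ and that Theorem 2 needs its exceptional set. Time is discrete in this section and the next.

Consider first a rule that sees only a binary output $Y(j)=f(X(j))$, from the main run and from $r(t)$ pilot runs of any length. Suppose that $r(t_i)+1\le q$ along some sequence $t_i\to\infty$. Suppose also that the rule satisfies (1)c and d for $Y$ whenever $X$ is an irreducible aperiodic finite chain.

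Fair coin tossing is one such output. For it, tightness gives a $k$ with $\mathrm P(T(t)<k)\ge3/4$ for all $t$. Choose $L\ge1$ with $q(q-1)/(2L)\le1/4$, and then $M>k$ with $Lk2^{k-M}<1/2$.

Let $X$ be the chain on $\{0,1\}^M$ that drops its first bit and appends a fair bit, and let $f$ read the first bit. Its stationary output is coin tossing. For a list $z$ of $L$ states, let $\mathrm P^z$ be the law under which each run starts at an independent, uniformly chosen entry of $z$.

On $\{T(t)<k\}$, the path $Y_{T(t)}$ begins with one of at most $Lk$ fixed words of length $M-k$. So (1)c forces

$$\limsup_{t\to\infty}\mathrm P^z(T(t)<k)\le Lk2^{k-M}<1/2$$

for each of the finitely many lists $z$.

Now choose $z$ uniformly at random. With probability at least $3/4$, the runs use distinct positions in the list, and they are then independent coin-tossing sequences. The average of $\mathrm P^z(T(t_i)<k)$ over $z$ is therefore at least $9/16$, a contradiction.

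Next consider a single-run rule that observes a Markov chain on $[0,1]$. Suppose that it satisfies (1)c and d from every initial state, whenever the chain is exactly uniform after a fixed number of steps. For independent uniform variables, it is then tight given each value of $X(0)$. By dominated convergence it is tight when $X(0)$ is uniform too. Choose $k$ with $\mathrm P(T(t)<k)\ge1/2$ for all $t$ in that case.

For distinct $z_0,\dots,z_{k-1}$, let $\mathrm P^z$ be the law of the following chain. It starts at $z_0$, moves from $z_j$ to $z_{j+1}$ for $j<k-1$, and moves to a uniform point from every other state. It is exactly uniform after $k$ steps from any state.

On $\{T(t)<k\}$, the state $X(T(t))$ lies in a fixed finite set. So (1)c gives $\mathrm P^z(T(t)<k)\to0$. But averaging $\mathrm P^z$ over uniform $z\in[0,1]^k$ gives independent uniform variables, and bounded convergence contradicts the choice of $k$. These two arguments prove the next theorem.

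**Theorem 3** *(i) If $\liminf r(t)<\infty$, no rule based on the output of the main run and of $r(t)$ pilot runs satisfies (1)c and d for all binary functions of irreducible aperiodic finite chains and all initial distributions. When there are no pilot runs, the rule already fails from some fixed initial state.*

*(ii) No single-run rule satisfies (1)c and d from every initial state of every uniformly ergodic chain on $[0,1]$.*

By Theorems 1 and 3, a universal rule exists exactly when the number of replications tends to infinity. Part (i) applies in particular to all rules that inspect one output series, such as Conway's rule [5] and the marginal standard error rule. Wang and Glynn [21] give specific examples in which a variant of the latter fails.

## 7 A Single-Run Rule That Uses Only the Output

The chain in Theorem 3(i) is degenerate: past stationary output says nothing about its current state. We now show that, for finite-state models, only degenerate cases cause trouble.

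Let $X$ be an irreducible chain on a finite set $S$, with transition matrix $P$ and stationary row vector $\pi$. We observe $Y(j)=f(X(j))$, with values in a fixed finite alphabet $\mathcal A$. The set $S$, the matrix $P$ and the function $f$ are unknown.

For $a\in\mathcal A$, let $M_a(x,y)=I(f(x)=a)P(x,y)$. For a word $w=a_1\cdots a_k$, let $M_w=M_{a_1}\cdots M_{a_k}$, with the identity matrix for the empty word. The stationary probability of $w$ is $\nu(w)=\pi M_w\mathbf 1$. Our assumption is that

$$\text{the row vectors }\pi M_w\text{ span }\mathbb R^S.\tag{21}$$

Let $O$ be the span of the column vectors $M_w\mathbf 1$. It contains $\mathbf 1$ and is invariant under every $M_w$, hence under $P$. Rank conditions of this kind are classical in the identification of functions of Markov chains; see Gilbert [8].

For fixed $S$ and nonconstant $f$, both (21) and $O=\mathbb R^S$ hold for Lebesgue-almost every $P$. To see this, arrange the states on a cycle so that one nonempty level set of $f$ is an arc, and let $P$ be the rotation. The word $w(x)$ of length $|S|$ emitted from $x$ then determines $x$. So both $(\pi M_{w(x)})_{x\in S}$ and $(M_{w(x)}\mathbf 1)_{x\in S}$ are bases. For these fixed words, the two determinants are rational functions of an irreducible $P$. They are nonzero at the rotation, and therefore almost everywhere.

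A *plan of horizon $B$* is a nonnegative array $q=(q(w):|w|\le B)$ whose entries sum to one over the prefixes of each word of length $B$. It defines a stopping time $T\le B$, which equals $k$ with conditional probability $q(Y(0)\cdots Y(k-1))$. If $X$ has initial distribution $p$, then $X_T$ is the same chain with initial distribution $p\Phi_q$, where $\Phi_q=\sum_wq(w)M_w$.

Put $\Pi=\mathbf 1\pi$ and, for words $v,z$,

$$F_q(v,z)=\sum_wq(w)\nu(vwz)-\nu(v)\nu(z)=\pi M_v(\Phi_q-\Pi)M_z\mathbf 1 .$$

Call $q$ *exact* if $F_q\equiv0$. Under (21), this is equivalent to $\Phi_q=\Pi$ on $O$. In that case $Y_T$ has law $\nu$ from every initial state.

We first show that an exact plan exists. Because $M_u\mathbf 1=\sum_aM_{ua}\mathbf 1$ and $\pi M_w=\sum_a\pi M_{aw}$, there is a length $\ell$ such that words of length exactly $\ell$ suffice both to span $O$ and in (21). Consider the following plan.

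- Read a word $u$ of length $\ell$.
- Skip a number of symbols that is uniform on $\{0,\dots,L-1\}$.
- Read a word $w$ of length $\ell$.
- With probability $\frac12+K(u,w)$, skip one more symbol. Then stop.

Here $K$ is any array with $|K|\le\frac12$. Writing $\bar P_L=L^{-1}\sum_{j<L}P^j$, we have

$$\Phi_q=P^\ell\bar P_LP^\ell\,\frac{I+P}2+\Lambda_LK,\qquad \Lambda_LK=\sum_{u,w}K(u,w)\,M_u\bar P_LM_w(P-I).$$

Let $\mathcal L$ be the space of linear maps $O\to O$ that annihilate $\mathbf 1$. Restricting matrices to $O$, we regard $\Lambda_L$ as a linear map from real arrays into $\mathcal L$. Since $\bar P_L\to\Pi$, it converges to the map

$$\Lambda K=\sum_{u,w}K(u,w)\,(M_u\mathbf 1)\,\big(\pi M_w(P-I)\big).$$

The columns $M_u\mathbf 1$ span $O$. By (21) and irreducibility, the rows $\pi M_w(P-I)$ span all row vectors that annihilate $\mathbf 1$. So $\Lambda$ maps onto $\mathcal L$, and it has a linear right inverse $\Gamma$. Then $\Lambda_L\Gamma$ converges to the identity on $\mathcal L$.

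The restriction $Q_L$ of $\Pi-P^\ell\bar P_LP^\ell(I+P)/2$ to $O$ lies in $\mathcal L$ and tends to zero. For large $L$, the array

$$K=\Gamma(\Lambda_L\Gamma)^{-1}Q_L$$

therefore satisfies $|K|\le\frac12$ and $\Lambda_LK=Q_L$. The resulting plan is exact.

Exactness is defined in terms of stationary word probabilities alone, so it can be tested on the output. Let $m=\lfloor\log\log t\rfloor$.

*Algorithm C.*

1. Observe $Y$ to time $t$. For $|w|\le3m$, let $\hat\nu(w)$ be the fraction of times $j<\lfloor t/2\rfloor$ at which $Y_j$ begins with $w$. Define $\hat F_q$ by substituting $\hat\nu$ for $\nu$.
2. Find the least $B\le m$ for which some plan of horizon $B$ has $|\hat F_q(v,z)|\le t^{-1/4}$ for all $|v|,|z|\le m$. Among these plans, choose the one of least Euclidean norm.
3. Generate $T(t)$ by applying this plan at the start of $Y$. If there is no such plan, or $t$ is too small for step 1, set $T(t)=0$.

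Let $B^*$ be the least horizon of an exact plan. The exact plans of horizon $B^*$ form a compact convex set, which has a unique element $q^*$ of least norm.

For a finite irreducible chain, $\bar d_L=O(1/L)$ by (2), applied to the hitting time of an independent stationary state. Every initial distribution is also bounded by a multiple of $\pi$. Hence (20), with $L=\lceil t^{1/3}\rceil$, gives

$$\mathrm E\sum_{|w|\le3m}|\hat\nu(w)-\nu(w)|=O\big(m|\mathcal A|^{3m}t^{-1/3}\big)=o(t^{-1/4}).$$

For the plans and words in step 2, $|\hat F_q-F_q|$ is at most three times this sum. So with probability tending to one, every exact plan of horizon at most $m$ passes the test, and every plan that passes has $|F_q(v,z)|\le2t^{-1/4}$ for $|v|,|z|\le m$.

Work on this event. For large $t$, the selected horizon is at most $B^*$. Any limit point, as $t\to\infty$, of passing plans of a fixed horizon is exact. By compactness, the selected horizon therefore equals $B^*$ for large $t$. The selected plan then has norm at most that of $q^*$, so it converges to $q^*$.

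Let $T^\circ$ be the time defined by $q^*$. Generating $T(t)$ and $T^\circ$ by inversion from one uniform variable, we obtain $\mathrm P(T(t)=T^\circ)\to1$. This proves our last result.

**Theorem 4** *Let $Y$ be a function of an irreducible finite Markov chain satisfying (21). There is a bounded randomized stopping time $T^\circ$ of the output such that $Y_{T^\circ}$ is exactly stationary from every initial state. From every initial state, Algorithm C satisfies $\mathrm P(T(t)=T^\circ)\to1$, and hence has properties (1)a–d for $Y$.*

*If also $O=\mathbb R^S$, then the unobserved process $X_{T^\circ}$ is exactly stationary, and (1)a–d hold for $X$. For each finite $S$ and nonconstant $f$, both conditions hold for almost every transition matrix.*

Thus one bit of output per step is generically enough to remove the initial transient of the whole hidden chain, without knowing its number of states. Unlike Theorems 1 and 2, this result makes no claim that the deletion is as short as $T^*$.
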